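# Matching the Best Average of All Varying-Coefficient Partially Linear Structures in Polynomial Time, with Missing Responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying-coefficient partially linear model, each of $p$ covariates can be omitted, entered linearly or given a varying coefficient. We construct a polynomial-time estimator whose loss is asymptotically no larger than that of the best average of all $3^p$ spline fits, provided the optimal risk is not too small. Responses may be missing at random, and covariates may be nearly collinear. We assume accurately estimated selection probabilities, a bounded mean, sub-Gaussian errors, $pJ=O(\sqrt n)$ for the spline dimension $J$, and $p$ at most a small power of $n$. After an unknown linear transformation, the covariates must be bounded, with a well-conditioned second moment matrix that is $\gamma$-Hölder in the effect modifier. For $\log\log n\ll\log p\ll\log n$, put $\Lambda_n=\{\gamma^{-1}\log(n/J)\log p\}^{1/2}$. Then, for any fixed $\eta\in(0,1)$, an optimal risk above $e^{(1+\eta)\Lambda_n}$ suffices. If $J\ge e^{3\Lambda_n}$, an optimal risk above $e^{(1-\eta)\Lambda_n}$ does not suffice for any estimator. Our estimator need not be a weighted average of the candidates, and this is unavoidable: unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm lists asymptotically optimal weights under the same assumptions.

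**Keywords:** model averaging; asymptotic optimality; HRC$_p$; structure uncertainty; missing data; computational complexity

**MSC:** 62G08; 62D10; 62G20; 68Q17

## 1. Introduction

A model averaging method is called asymptotically optimal when its loss matches that of the best convex combination of the candidates. This property is known for the Mallows criterion [1,2] and its heteroscedasticity-robust version, HRC$_p$ [3]. Reference [4] carried the latter over to linear models with responses missing at random (MAR).

The varying-coefficient partially linear model (VCPLM) poses two questions about every covariate: whether it is needed, and whether its coefficient varies. Reference [5] treated both by Mallows averaging with complete data. Zeng, Cheng and Hu [6] did so with MAR responses, by applying HRC$_p$ to an inverse probability weighted response. Leaving both questions open for $p$ covariates produces $M=3^p$ structures. In [6], structures of this kind are enumerated for $p=4$.

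For larger $p$, the candidates cannot all be fitted, and the available theory says little. Let $\xi$ be the smallest risk of an average, for squared error summed over the sample. Condition (C.3) of [6] forces $M$ to be polynomial in $n$, so that $p=O(\log n)$. Conditions (C.7) and (C.8) there require $\xi$ to dominate the dimension of the largest model. In that regime the largest model alone has risk at most $\{1+o(1)\}\xi$, so averaging brings no first-order gain over it.

General aggregation theory does not remove these obstacles. Sharpening [7], Reference [8] found the minimax excess loss for convex aggregation of $M$ arbitrary affine estimators. For $M=3^p$ and $\log n\le p\le\sqrt n$, it is of order $\sqrt{np}$, which is far above the usual nonparametric risks. The procedure also uses all $M$ fits.

Work that avoids enumeration has concentrated on linear regression. Reference [9] reduced the candidate set by a singular value decomposition, under conditions on the dimension and the optimal risk. For orthogonal regressors, Reference [10] showed that the all-subset oracle cannot be matched uniformly. Reference [11] proposed an adaptive search that matches the all-subset oracle of its fitting sample, under orthogonality and conditions on the signal.

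We ask when the best average of all $3^p$ VCPLMs can be matched, and at what computational cost. Under the conditions of Section 2.3, which allow correlated covariates and $p$ up to a small power of $n$, we obtain three results.

1. A polynomial-time estimator is asymptotically optimal once $\xi$ dominates an explicit quantity $\rho_n$, which is $n^{o(1)}$ whenever $p=n^{o(1)}$. The exhaustive estimator of [6] has the same guarantee (Theorem 1).
2. For $\log\log n\ll\log p\ll\log n$ and sufficiently many knots, no estimator can lower this threshold to $\rho_n^{1-\eta}$, whatever its running time (Theorem 2).
3. Listing asymptotically optimal weights is NP-hard under randomized reductions, even with complete data and well-conditioned covariates (Theorem 3).

The main step is to show that, apart from a common low-dimensional component, all $3^p$ hat matrices lie very close to one explicit linear space of dimension at most $\rho_n$. We minimize HRC$_p$ over a ball in that space.

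Several ingredients have precedents. The simplest smoothers that we use apply one matrix to all spline coefficient vectors, as in the shrinkage of Efron and Morris [12]. Polynomial approximation of inverses of band matrices comes from [13]. Cauchy estimates are used to compress parametric families of inverses in [14]. That enlarging a class can remove a computational barrier is familiar from learning theory [15]. To our knowledge, the multiscale count that determines $\rho_n$ and the construction that matches it are new.

Section 2 defines the estimator and states its optimality. Section 3 gives the two impossibility results, and Section 4 concludes. All proofs are in Appendix A.

## 2. Model Averaging Estimation

### 2.1. Model and Estimators

For each $n$, the observations are independent and identically distributed, with a law that may depend on $n$. Let $T_i$ collect all covariates of unit $i$, possibly countably many. They include an effect modifier $u_i\in[0,1]$ and a vector $z_i\in\mathbb R^p$ of candidate regressors. Write

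$$y_i=\mu_i+\epsilon_i,\qquad \mu_i=E(y_i\mid T_i),\qquad i=1,\dots,n. \tag{1}$$

No form is imposed on $\mu_i$, so the infinite VCPLM of [6] is included.

The response is seen when $\delta_i=1$, and $P(\delta_i=1\mid y_i,T_i)=\pi_i$ depends on $T_i$ only. Following [6], we use the synthetic responses $H_i=\delta_iy_i/\pi_i$ and their feasible versions $\hat H_i=\delta_iy_i/\hat\pi_i$. Given the covariates, $e=H-\mu$ has independent centered entries. Let $\Sigma$ be its diagonal covariance matrix.

Coefficient functions are fitted by splines of fixed degree $\varrho$ with equally spaced knots. Let $J$ be the dimension of the spline space. Let $B(u)\in\mathbb R^J$ be $\sqrt J$ times the usual B-spline basis, and put $\Omega=\int_0^1BB'\,du$. We use the following standard facts [16]:

- $\|B(u)\|^2\le J$, and $B_jB_{j'}=0$ for $|j-j'|>\varrho$.
- The eigenvalues of $\Omega$ are bounded away from zero and infinity.
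- Every 1-Lipschitz function is within $O(1/J)$ of a spline.

A structure is a pair $m=(S,S_0)$ of disjoint subsets of $\{1,\dots,p\}$. Its regression functions are

$$\sum_{j\in S_0}z_{ij}\beta_j+\sum_{j\in S}z_{ij}B(u_i)'\theta_j. \tag{2}$$

Let $P_m$ be its least squares hat matrix. Let $\Pi$ be the hat matrix of the largest model, which has dimension $l=pJ$. For $w$ in the simplex $\mathcal W$ over all $3^p$ structures, put $P(w)=\sum_mw_mP_m$.

For any $n\times n$ matrix $A$, define

$$L(A)=\|A\hat H-\mu\|^2,\qquad R(A)=\|A\mu-\mu\|^2+\operatorname{tr}(A\Sigma A'). \tag{3}$$

Write $L(w)=L(P(w))$, $R(w)=R(P(w))$ and $\xi=\min_{w\in\mathcal W}R(w)$. These are the loss, risk and optimal risk used in [6]. We call an estimator $\tilde\mu$ *asymptotically optimal* if

$$\|\tilde\mu-\mu\|^2\le\{1+o_p(1)\}\min_{w\in\mathcal W}L(w). \tag{4}$$

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

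### 2.2. A Tractable Choice Criterion

Let $\gamma\in(0,1]$ be the exponent in Condition (C.3) below, and let $\bar p=\max(p,\log n)$. Let $k$ be the least positive integer with $\bar p^{\gamma k^2}\ge\bar p^2(n/J)^{1/4}$. Set

$$b=\lceil\bar p^2\log^4n\rceil,\quad d=\lceil\log^2n\rceil,\quad \rho_n=b^{k+3},\quad \Lambda_n=\{\gamma^{-1}\log(n/J)\log\bar p\}^{1/2}. \tag{5}$$

When $pJ=O(\sqrt n)$, we have $\log\rho_n\le C_\gamma\Lambda_n$ for large $n$, and

$$\log\rho_n=\{1+o(1)\}\Lambda_n\qquad\text{if }\log\log n\ll\log p\ll\log n. \tag{6}$$

We first split the Gram matrix by scale. Let $\mathbf Z$ have rows $n^{-1/2}\{z_i\otimes B(u_i)\}'$, and let $G=\mathbf Z'\mathbf Z$. For $t=1,\dots,k$, let $\mathcal P_t$ be the partition of $[0,1]$ into $b^t$ equal intervals. Define

$$\hat\Gamma_t(u)=\frac{b^t}{n}\sum_{i:\,u_i\in\mathcal I}z_iz_i'\quad(u\in\mathcal I\in\mathcal P_t),\qquad G_t=\int_0^1\hat\Gamma_t\otimes BB'\,du.$$

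Put $G_{k+1}=G$ and $\Delta_t=G_{t+1}-G_t$, so that $G=G_1+\Delta_1+\dots+\Delta_k$. We regard these matrices as $J\times J$ arrays of $p\times p$ blocks. They have block bandwidth $\varrho$.

Call a spline index $j$ *interior* to $\mathcal I$ if every $B_{j'}$ with $|j'-j|\le\varrho d$ vanishes almost everywhere outside $\mathcal I$. Let $\chi_{\mathcal I}$ be the coordinate projection onto the blocks interior to $\mathcal I$. Call $j$ a *border* index if it is interior to no interval of $\mathcal P_k$.

Below, $M$ and $M_i$ range over the $p\times p$ matrices with one entry equal to one and all others zero. Let $\mathcal Y$ be the span of two families:

(i) the products
$$\chi_{\mathcal I}(M_0\otimes\Omega^{a_0})\Delta_{s_1}(M_1\otimes\Omega^{a_1})\cdots\Delta_{s_\nu}(M_\nu\otimes\Omega^{a_\nu}), \tag{7}$$
where $1\le t\le k$, $\mathcal I\in\mathcal P_t$, $0\le\nu\le k-t$, $1\le s_i\le k$ and $0\le a_i\le d$;

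(ii) the matrices with a single nonzero entry, equal to one, in a block $(j,j')$ with $j$ a border index and $|j-j'|\le\varrho d$.

The restriction $\nu\le k-t$ keeps this space small: the finer the interval, the shorter the product.

Now define

$$\mathcal A=\operatorname{span}\{\mathbf Z(M\otimes I)G^{-1}\mathbf Z',\ \ \mathbf ZYG(M\otimes I)G^{-1}\mathbf Z':\ Y\in\mathcal Y\}. \tag{8}$$

Note that $\Pi\in\mathcal A$. Let $U$ be the orthogonal projection onto the span of the vectors $A(z_{1j},\dots,z_{nj})'$, for $A\in\mathcal A$ and $j\le p$. Put

$$\mathcal L=\operatorname{span}\{U\}+(I-U)\mathcal A,\qquad \mathcal K=\{A\in\mathcal L:\|A\|\le2\}. \tag{9}$$

We keep the HRC$_p$ criterion of [3,6],

$$\mathcal C(A)=\|\hat H-A\hat H\|^2+2\sum_{i=1}^n\hat e_i^2A_{ii},\qquad \hat e=\sqrt{n/(n-l)}\,(I-\Pi)\hat H, \tag{10}$$

and change only its domain. Our estimator is $\hat\mu=\hat A\hat H$, where $\hat A\in\mathcal K$ minimizes $\mathcal C$ over $\mathcal K$ to within an additive error of one. If $G$ is singular, we set $\hat\mu=0$. For comparison, let $\hat w$ minimize $\mathcal C(P(w))$ over $\mathcal W$, as in [6].

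### 2.3. Asymptotically Optimal Property

Limits are taken as $n\to\infty$, and $c_0,C_0$ are fixed positive constants.

- (Condition (C.1)) $\pi_i\ge c_0$ and $\|\hat H-H\|^2=O_p(\rho_n)$.
- (Condition (C.2)) $|\mu_i|\le C_0$, $E(\epsilon_i^2\mid T_i)\ge c_0$ and $E\{\exp(\epsilon_i^2/C_0)\mid T_i\}\le2$.
- (Condition (C.3)) $z_i=\Phi x_i$ for an invertible matrix $\Phi$, with $\|x_i\|^2\le C_0p$. The variable $u_i$ has a density $f$. The matrix $\Gamma(u)=f(u)E(x_ix_i'\mid u_i=u)$ has eigenvalues in $[c_0,C_0]$, and $\|\Gamma(u)-\Gamma(v)\|\le C_0|u-v|^\gamma$.
- (Condition (C.4)) $pJ=O(\sqrt n)$, and $\rho_n\le n^{1/4}$ for large $n$.

For a correctly specified parametric selection model, Lemma A2 of [6] gives $\|\hat H-H\|^2=O_p(1)$, which is more than Condition (C.1) needs. Condition (C.2) permits heteroscedasticity. Its tail requirement is stronger than that of [6], and part (c) below relaxes it.

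In Condition (C.3), $\Phi$ is unknown, may depend on $n$, and may be arbitrarily ill-conditioned. The Hölder requirement is additional to those of [6], and any known lower bound on the true exponent can serve as $\gamma$.

The first part of Condition (C.4) is Condition (C.8) of [6]. The second holds if $p\le n^a$ for a small $a>0$ depending on $\gamma$. Nothing is assumed about the risks of individual candidates or the smoothness of the mean.

**Theorem 1.** *Suppose that Conditions (C.1)–(C.4) hold.*

*(a) The estimator $\hat\mu$ can be computed in time polynomial in $n$ and the bit length of the data, and*

$$\|\hat\mu-\mu\|\le\{1+o_p(1)\}\min_{w\in\mathcal W}\sqrt{L(w)}+O_p(\sqrt{\rho_n}). \tag{11}$$

*If $\xi/\rho_n\to\infty$ in probability, then $\hat\mu$ is asymptotically optimal.*

*(b) Both statistical conclusions of (a) also hold for $P(\hat w)\hat H$.*

*(c) If the exponential moment in Condition (C.2) is replaced by $E(\epsilon_i^4\mid T_i)\le C_0$, then (a) holds with $\rho_n^2$ in place of $\rho_n$.*

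For $p=n^{o(1)}$, any polynomial growth of $\xi$ is therefore enough. In particular, $\xi$ may be far below the dimension $l$ of the largest model. When the linear model is misspecified, the requirement on $\xi$ can be dropped. Let $P_{\rm lin}$ be the hat matrix of the model in which all $p$ covariates enter linearly.

**Corollary 1.** *For every $\beta>0$ there is $a>0$, depending only on $\beta$ and $\gamma$, with the following property. Suppose that Conditions (C.1)–(C.3) hold, possibly with fourth moments only, and that $p\le n^a$, $J\ge n^\beta$ and $pJ=O(\sqrt n)$. If $\|\mu-P_{\rm lin}\mu\|^2\ge c_0n$ with probability tending to one, then $\hat\mu$ is asymptotically optimal.*

## 3. Limits of Optimal Model Averaging

### 3.1. Sharpness of the Risk Threshold

In the range covered by (6), Theorem 1 applies as soon as $\xi\ge e^{(1+\eta)\Lambda_n}$ for some fixed $\eta>0$. The next theorem shows that the constant one in this exponent is exact.

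**Theorem 2.** *Fix $\gamma\in(0,1]$, $\eta\in(0,1)$ and a known constant selection probability in $(0,1]$. Suppose that $\log\log n\ll\log p\ll\log n$, $J\ge e^{3\Lambda_n}$ and $pJ=O(\sqrt n)$. There is a sequence of covariate laws with the following property. For every estimator $\tilde\mu$, even one that knows these laws and sees all responses, there is a sequence of VCPLMs with standard normal errors, satisfying Conditions (C.1)–(C.4), for which*

$$\frac{\log\xi}{\Lambda_n}\to1-\eta\qquad\text{and}\qquad\frac{\|\tilde\mu-\mu\|^2}{\min_{w\in\mathcal W}L(w)}\to\infty \tag{12}$$

*in probability.*

The lower bound on $J$ holds whenever $J$ grows as a power of $n$. In this range, unlimited computation does not improve the exponent attained in polynomial time.

The proof uses two nearly collinear covariates, in the spirit of the lower bound for rank-one projections in [7]. Their biases cancel in an average. What remains is a signal that the choice of covariates can direct to any one of many short intervals.

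### 3.2. Hardness of Computing the Weights

By a *weight algorithm* we mean a randomized algorithm that runs in time polynomial in $n$ and outputs some $\tilde w\in\mathcal W$ by listing its nonzero entries. It reads the data to polynomially many digits.

**Theorem 3.** *There is an absolute constant $c_*>0$ such that the following holds for every $a>0$. Suppose that a weight algorithm satisfies*

$$P\Big\{L(\tilde w)\le(1+c_*)\min_{w\in\mathcal W}L(w)\Big\}\to1 \tag{13}$$

*whenever $p\le n^a$, Conditions (C.1)–(C.4) hold with $\gamma=1$, and $\xi/\rho_n\to\infty$ in probability. Then $\mathrm{NP}\subseteq\mathrm{BPP}$. This remains true if no response is missing, $z_i$ is independent of $u_i$, and $E(z_iz_i')$ has eigenvalues in $[1/2,2]$.*

Theorem 3 covers every polynomial-time method that screens or searches for candidate structures and then averages their fits. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, each such method loses a constant factor on some models for which $\hat\mu$ is asymptotically optimal.

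## 4. Conclusions

Under Conditions (C.1)–(C.4), the best average over both kinds of structural uncertainty can be matched in polynomial time once $\xi\gg\rho_n$. In the range of Theorem 2, the threshold is $\exp[\{1+o(1)\}\Lambda_n]$, with or without a limit on computation. Matching the loss is tractable even though finding the weights is NP-hard.

The results are asymptotic. The powers of $\bar p$ and $\log n$ in (5) were chosen for the proofs, and we make no claim about performance at moderate sample sizes.

Three questions remain open. The first is whether the threshold is lower when $\Phi$ is well-conditioned. The second is whether each coefficient can have its own number of knots. The third is the largest power of $n$ to which $p$ can grow while (4) remains attainable in polynomial time.

## Appendix A

The constants $c,C$ may change from line to line, and $n$ is large.

Replacing $z_i$ by $x_i$ multiplies $G$ and each $\Delta_t$ on the left by $\Phi^{-1}\otimes I$ and on the right by its transpose. The space $\mathcal Y$ is closed under multiplication by $M\otimes I$ on either side, and $\chi_{\mathcal I}$ commutes with these matrices. Hence $\mathcal Y$, $\mathcal A$, $U$ and $\mathcal K$ do not change.

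We therefore build $\mathbf Z$, $G$, $G_t$ and $\Delta_t$ from $x_i$. Varying coefficients supported on $S$ then take values in $\Phi'\mathbb R^S$. Let $Q_S$ be the orthogonal projection of $\mathbb R^p$ onto this subspace.

Since $k\le C\sqrt{\log n}$, we have $p^2(d+1)k\le b$. The number of products (7) is thus at most
$$\sum_{t\le k}b^t\sum_{\nu\le k-t}b^{\nu+1}\le2kb^{k+1}.$$
There are at most $Cdb^k$ border indices, so family (ii) has at most $Cd^2p^2b^k\le Cb^{k+1}$ members. Consequently,

$$N_n:=\dim\mathcal L+\operatorname{rank}U\le Cp^3kb^{k+1}\le\rho_n/\log n, \tag{A1}$$

and the spanning sets defining $\mathcal L$ and $U$ obey the same bound. Every $A\in\mathcal L$ satisfies $A=\Pi A\Pi$.

**Lemma A1.** *Under Conditions (C.3) and (C.4), with probability tending to one, the eigenvalues of $G$ and $G_1$ lie in a fixed interval $[c_1,C_1]\subset(0,\infty)$, and*

$$\|G-EG\|\le C\sqrt{l\log n/n},\qquad \|\Delta_t\|\le Cb^{-\gamma t}\ \ (t\le k),\qquad h:=\max_i\Pi_{ii}\le Cn^{-1/2}.$$

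**Proof of Lemma A1.** We use the following consequence of the matrix Bernstein inequality [17]. Let $v_1,\dots,v_n$ be independent copies of a vector of dimension at most $n$, with $\|v_i\|^2\le V\le n/\log n$ and $\|Ev_iv_i'\|\le C$. Then, with probability at least $1-n^{-2}$,
$$\Big\|n^{-1}\sum_iv_iv_i'-Ev_1v_1'\Big\|\le C\sqrt{V\log n/n}.$$

Apply this to $x_i\otimes B(u_i)$ and to each of the at most $2b^k$ vectors $b^{t/2}x_i1\{u_i\in\mathcal I\}$. The first application gives the bound on $G-EG$. By Condition (C.4), all the deviations are at most $Cn^{-1/4}\sqrt{\log n}\le Cb^{-k}$.

The Hölder condition now gives $\sup_u\|\hat\Gamma_t(u)-\Gamma(u)\|\le Cb^{-\gamma t}$. As $EG=\int\Gamma\otimes BB'$ and $\|\Omega\|\le C$, we obtain $\|G_t-EG\|\le Cb^{-\gamma t}$ for $t\le k$. This bounds $\Delta_t$. It also bounds the eigenvalues, because $c_0I\otimes\Omega\preceq EG\preceq C_0I\otimes\Omega$. Finally, $\Pi_{ii}\le C_0l/(c_1n)$. □

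Until the end of the proof of Corollary 1, we condition on covariates in this event.

**Lemma A2.** *Let $\varepsilon_n=\bar p^{-2}(J/n)^{1/4}$. For every $m=(S,S_0)$ there is $A_m\in\mathcal K$, depending only on the covariates, such that $D_m=A_m-U-(I-U)P_m$ satisfies*

$$\|D_mv\|\le C\varepsilon_n\|(\Pi-P_m)v\|\qquad\text{for all }v\in\mathbb R^n. \tag{A2}$$

*Moreover, $D_m=0$ if $S$ is empty.*

**Proof of Lemma A2.** *Step 1: expansion of the inverse.* Put $Q=Q_S\otimes I$. For complex $\zeta$, define

$$G(\zeta)=G_1+\sum_{t=1}^k\zeta^t\Delta_t,\qquad F(\zeta)=\frac1{C_1}\sum_{j=0}^d\Big\{Q-\frac{QG(\zeta)Q}{C_1}\Big\}^jQ=\sum_sF_s\zeta^s.$$

For $|\zeta|\le\bar p^{2\gamma}$, Lemma A1 gives
$$\|G(\zeta)-G_1\|\le C\sum_{t\ge1}(\log n)^{-4\gamma t}\le c_1/2.$$
The matrix in braces then has norm at most $1-c_1/(2C_1)$, so $\|F(\zeta)\|\le2/c_1$. Cauchy's estimate yields $\|F_s\|\le C\bar p^{-2\gamma s}$.

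Since $G(1)=G$, the matrix $F(1)$ is a partial sum of the Neumann series for the pseudoinverse $(QGQ)^+$. Its error is at most $Ce^{-cd}\le\varepsilon_n$. Hence $\tilde F=\sum_{s<k(k+1)/2}F_s$ satisfies

$$\|\tilde F-(QGQ)^+\|\le C\bar p^{-\gamma k^2}+\varepsilon_n\le C\varepsilon_n. \tag{A3}$$

*Step 2: $\tilde F\in\mathcal Y$.* The matrix $\tilde F$ is a linear combination of products $Y=QY_1QY_2\cdots Y_jQ$ with $j\le d$. Each $Y_i$ is one of $G_1,\Delta_1,\dots,\Delta_k$, and the subscripts of the $\Delta$ factors sum to less than $k(k+1)/2$.

Fix such a product, and let $\nu_t$ be the number of its factors $\Delta_s$ with $s\ge t$. The sum of the subscripts equals $\sum_t\nu_t$, so

$$\sum_{t=1}^k\nu_t<\frac{k(k+1)}2=\sum_{t=1}^k(k-t+1).$$

Thus $\nu_t\le k-t$ for some $t$. Fix this $t$, and let $\mathcal I\in\mathcal P_t$.

Each of $G_1,\Delta_1,\dots,\Delta_{t-1}$ has the form $\int V(u)\otimes BB'\,du$, where $V(u)$ equals a constant matrix $V_{\mathcal I}$ on $\mathcal I$. By bandedness, $\chi_{\mathcal I}Y$ involves only those block rows of its factors that lie within $\varrho d$ of an index interior to $\mathcal I$. On these rows, such a factor agrees with $V_{\mathcal I}\otimes\Omega$. Making these substitutions shows that $\chi_{\mathcal I}Y$ is a linear combination of products (7) with $\nu=\nu_t$.

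The remainder $Y-\sum_{\mathcal I\in\mathcal P_t}\chi_{\mathcal I}Y$ has block bandwidth at most $\varrho d$. Since the partitions are nested, its nonzero block rows are at border indices. It therefore lies in the span of family (ii).

*Step 3: the hat matrices.* Let $P_S=\mathbf Z(QGQ)^+\mathbf Z'$ be the hat matrix of $(S,\varnothing)$, and put

$$\tilde P_S=\mathbf Z\{Q+\tilde FG(I-Q)\}G^{-1}\mathbf Z'\in\mathcal A.$$

Because $(QGQ)^+GQ=Q$,

$$P_S-\tilde P_S=\mathbf Z\{(QGQ)^+-\tilde F\}G(I-Q)G^{-1}\mathbf Z'.$$

This matrix has norm at most $C\varepsilon_n$. It vanishes on the ranges of $P_S$ and $I-\Pi$, so it equals $(P_S-\tilde P_S)(\Pi-P_S)$.

For any $v$, we have $P_mv=g+P_S(v-g)$, where $g$ is the fitted linear part. As $\Pi g=g$, it follows that $(\Pi-P_S)(v-g)=(\Pi-P_m)v$. Therefore

$$P_mv=\tilde P_Sv+(\Pi-\tilde P_S)g+(P_S-\tilde P_S)(\Pi-P_m)v.$$

The middle term is in the range of $U$. Thus $A_m=U+(I-U)\tilde P_S$ satisfies (A2), and $\|A_m\|^2\le1+\|\tilde P_S\|^2\le4$. If $S$ is empty, then $P_S=\tilde P_S=0$ and so $D_m=0$. □

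Let $\bar\rho=\rho_n$ under Condition (C.2), and $\bar\rho=\rho_n^2$ under fourth moments. We write $X\lesssim Y$ if $X\le O_p(1)Y$, with a factor that does not depend on $A$, $m$ or $w$. Put $\tilde e=\hat H-H$ and $r=(I-\Pi)\mu$. Since $\|\Pi e\|\lesssim\sqrt l$ and $\|\hat H\|\lesssim\sqrt n$, Conditions (C.1) and (C.4) give

$$\hat e=e+r+g,\qquad\|g\|\lesssim n^{1/4}. \tag{A4}$$

Define

$$\Psi(A)=\mathcal C(A)-\|\hat H-\mu\|^2-L(A)=-2(\hat H-\mu)'(A\hat H-\mu)+2\sum_i\hat e_i^2A_{ii}.$$

**Lemma A3.** *Uniformly over $A\in\mathcal K$,*

$$R(A)+\|Ae\|^2+\|A'e\|^2\lesssim L(A)+\bar\rho,\qquad|\Psi(A)|\lesssim\sqrt{\bar\rho L(A)}+\bar\rho.$$

**Proof of Lemma A3.** We have $|e_i|\le C(1+|\epsilon_i|)$ and $\Sigma_{ii}\ge c_0$. Hence $R(A)\ge c_0\|A\|_F^2$. Also $R(A)\ge\|r\|^2$. Write $\operatorname{dg}A$ for the diagonal part of $A$, and consider

$$v\in\{(A-I)\mu,\ A'(A-I)\mu,\ (\operatorname{dg}A)r\},\qquad Y\in\{A,\ A'A,\ AA',\ \operatorname{dg}A,\ \operatorname{dg}(A'A)\}.$$

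These satisfy $\|v\|+\|Y\|_F\le C\sqrt{R(A)}$ and $\|Y\|\le4$. We claim that

$$|v'e|+|e'Ye-\operatorname{tr}(Y\Sigma)|\lesssim\sqrt{\bar\rho R(A)}+\bar\rho. \tag{A5}$$

For sub-Gaussian errors and fixed $A$, the Hoeffding and Hanson–Wright inequalities [18] give, with probability at least $1-Ce^{-x}$,

$$|v'e|\le C\|v\|\sqrt x,\qquad |e'Ye-\operatorname{tr}(Y\Sigma)|\le C(\|Y\|_F\sqrt x+\|Y\|x). \tag{A6}$$

The set $\mathcal K$ has an $n^{-2}$-net in operator norm of size at most $(5n^2)^{N_n}$. Take $x=N_n\log(5n^2)+\log n\le C\rho_n$ and use a union bound. Moving to the nearest net point changes $R(A)$ and the left side of (A5) by at most $Cn^{-2}(n+\|e\|^2)=o_p(1)$. This proves (A5).

Under fourth moments, the two terms in (A5) have second moments at most $C\|v\|^2$ and $C\|Y\|_F^2$. As $A$ varies, the vectors $v$ and the matrices $Y$ span spaces of dimension at most $CN_n^2$. Expand them in orthonormal bases of these spaces. The Cauchy–Schwarz and Markov inequalities then bound the left side of (A5) by $O_p(N_n)\sqrt{R(A)}$, as required.

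By (A5), $\big|\|AH-\mu\|^2-R(A)\big|\lesssim\sqrt{\bar\rho R(A)}+\bar\rho$. With $\|A\tilde e\|^2\lesssim\bar\rho$, this gives $R(A)\lesssim L(A)+\bar\rho$. It also follows from (A5) that

$$\|Ae\|^2+\|A'e\|^2+\sum_i(A'A)_{ii}e_i^2\lesssim R(A)+\bar\rho. \tag{A7}$$

The first assertion is proved. For the second, expand

$$\begin{aligned}\tfrac12\Psi(A)={}&-\tilde e'(A\hat H-\mu)-e'A\tilde e-e'(A-I)\mu-e'(A-\operatorname{dg}A)e+2e'(\operatorname{dg}A)r\\&+2\sum_iA_{ii}e_ig_i+\sum_iA_{ii}(r_i+g_i)^2.\end{aligned}$$

Condition (C.1), (A5) and (A7) bound the first line. From $A=\Pi A\Pi$, we get $A_{ii}^2\le h(A'A)_{ii}$ and $|A_{ii}|\le2h$. The second line is therefore at most, in absolute value,

$$2\sqrt h\,\|g\|\Big\{\sum_i(A'A)_{ii}e_i^2\Big\}^{1/2}+4h(\|r\|^2+\|g\|^2)\lesssim\sqrt{R(A)+\bar\rho}.$$

Here we used (A4) and $h\|r\|\le h\|\mu\|\le C$. □

**Proof of Theorem 1.** *Parts (a) and (c).* By (A1), orthogonal bases of $\mathcal L$ and of the range of $U$ can be computed in polynomial time. Within $\mathcal L$, the convex set $\mathcal K$ lies between the Frobenius balls of radii $2$ and $2\sqrt n$, and membership is an eigenvalue computation. The criterion is a convex quadratic. The ellipsoid method [19] therefore finds $\hat A$ in polynomial time.

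For every $A\in\mathcal K$, we have $L(\hat A)\le L(A)+|\Psi(A)|+|\Psi(\hat A)|+1$. Applying Lemma A3 and completing squares gives

$$\sqrt{L(\hat A)}\le\min_{A\in\mathcal K}\sqrt{L(A)}+O_p(\sqrt{\bar\rho}). \tag{A8}$$

For $w\in\mathcal W$, write $P=P(w)$, $R=R(w)$, $A=\sum_mw_mA_m\in\mathcal K$ and $D=\sum_mw_mD_m$. Let $\omega$ be the total weight of the structures with $S\ne\varnothing$. Since $\omega J\le\operatorname{tr}P\le\sqrt l\,\|P\|_F$,

$$\omega\le C\sqrt{pR/J}. \tag{A9}$$

Each $\Pi-P_m$ is an orthogonal projection. Hence (A2) and the Cauchy–Schwarz inequality give

$$\Big(\sum_mw_m\|D_m\mu\|\Big)^2\le C\varepsilon_n^2\,\omega\,\mu'(\Pi-P)\mu\le C\varepsilon_n^2\,\omega\sqrt{nR}\le CR/\bar p^2. \tag{A10}$$

Moreover,

$$\|D\|\le C\varepsilon_n\omega,\qquad \varepsilon_n\omega\sqrt l\le C\sqrt R/\bar p. \tag{A11}$$

As $D=\Pi D\Pi$ and $\|\Pi e\|\lesssim\sqrt l$, it follows that

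$$\|D\mu\|+\|D\|_F+\|De\|+\|D'e\|\lesssim\sqrt R/\bar p. \tag{A12}$$

Now $A\hat H-\mu=U(\hat H-\mu)+(I-U)(P\hat H-\mu)+D\hat H$. Also $\|U(\hat H-\mu)\|^2\lesssim\bar\rho$, by (A1) and Condition (C.1). Thus, uniformly in $w$,

$$\sqrt{L(A)}\le\sqrt{L(w)}+O_p(\sqrt{\bar\rho})+O_p(1/\bar p)\sqrt R. \tag{A13}$$

It remains to bound $R$ by $L(w)$. Since $P$ is symmetric and $A-D=U+(I-U)P$,

$$P=(A-D)+U(A-D)'+U(P-2I)U.$$

Lemma A3, (A12) and (A13) then yield

$$\sqrt R\le\sqrt{L(w)}+\|\tilde e\|+\|Pe\|+C\|P\|_F\lesssim\sqrt{L(w)}+\sqrt{\bar\rho}+\sqrt R/\bar p.$$

Because $\bar p\to\infty$, the last term can be absorbed, and

$$R(w)\lesssim L(w)+\bar\rho. \tag{A14}$$

Combining (A8), (A13) and (A14) proves (11) with $\bar\rho$ in place of $\rho_n$. If $\xi/\bar\rho\to\infty$, then (A14) gives $\min_wL(w)/\bar\rho\to\infty$ in probability, and (4) follows.

*Part (b).* Let $\hat\Sigma=\operatorname{diag}(\hat e_i^2)$. Since $A-P=U(I-P)+D$,

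$$\begin{aligned}\tfrac12\{\Psi(A)-\Psi(P)\}={}&-(\hat H-\mu)'U(\hat H-P\hat H)+\operatorname{tr}\{\hat\Sigma U(I-P)\}-\tilde e'D\hat H-e'D\tilde e\\&-e'D\mu-e'(D-\operatorname{dg}D)e+\sum_i(\hat e_i^2-e_i^2)D_{ii}.\end{aligned}$$

The first, third and fourth terms are $\lesssim\sqrt{\rho_nL(w)}+\rho_n$ in absolute value, by the preceding bounds.

The second is at most $N_n\|\Pi\hat\Sigma\Pi\|$ in absolute value, and
$$\|\Pi\hat\Sigma\Pi\|\le3\max_ie_i^2+3h(\|r\|^2+\|g\|^2)\lesssim\log n+n^{-1/2}R.$$
It is therefore $\lesssim\rho_n+n^{-1/4}R$.

For the fifth and sixth terms, (A6) and a union bound over the $3^p$ structures give
$$|e'D_m\mu|\lesssim\sqrt p\,\|D_m\mu\|,\qquad|e'(D_m-\operatorname{dg}D_m)e|\lesssim\varepsilon_n\sqrt{lp}\;1\{S\ne\varnothing\}.$$
By (A10) and (A11), their weighted averages are $\lesssim\sqrt R$.

For the last term, use $|D_{ii}|\le h\|D\|$ and $\sum_i|\hat e_i^2-e_i^2|\lesssim\sqrt n(\sqrt R+n^{1/4})$. By (A9) and (A11), $n^{1/4}\|D\|\le C\sqrt R$, so this term is also $\lesssim\sqrt R$.

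Together with Lemma A3, (A13) and (A14), these bounds give
$$|\Psi(P(w))|\lesssim\sqrt{\rho_nL(w)}+\rho_n+n^{-1/4}L(w).$$
Completing squares as for (A8) proves (11) for $P(\hat w)\hat H$. Asymptotic optimality again follows from (A14). □

**Proof of Corollary 1.** We have $(I-P_{\rm lin})P_m=0$ when $S$ is empty. Hence
$$\sqrt{R(w)}\ge\|(I-P_{\rm lin})\{I-P(w)\}\mu\|\ge\sqrt{c_0n}-C_0\omega\sqrt n.$$
With (A9), this gives $\xi\ge cJ/p$. For $p\le n^a$, we have $\log\rho_n\le C_\gamma\sqrt{a/\gamma}\,\log n$. If $a$ is small, then Condition (C.4) holds and $\xi/\rho_n^2\to\infty$. Theorem 1(c) applies. □

**Proof of Theorem 2.** A function of the covariates and its vector of sample values share one symbol. We write $\|\cdot\|_2$ for the population $L^2$ norm and keep $\|\cdot\|$ for the Euclidean norm.

*Step 1: the design.* Put

$$\kappa=\Big\lfloor\frac{(1-\eta)\Lambda_n}{2\log p}\Big\rfloor,\quad s=\Big\lfloor\frac{p-3}{2\kappa}\Big\rfloor,\quad K=s^{2\kappa},\quad\lambda=p^{-2},\quad\tau=(J/n)^{1/4}.$$

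Then $\kappa\to\infty$, $\kappa=p^{o(1)}$ and $\log K=\{1-\eta+o(1)\}\Lambda_n$. Also $K=n^{o(1)}$ and $K^3\le J$.

Among the $p$ coordinates of $x$, choose one, $x_\circ$, and further disjoint layers $V_0,\dots,V_{2\kappa+1}$. The two end layers consist of single coordinates $x_{\rm in}$ and $x_{\rm out}$, and the others have size $s$. Expand $u$ in base $s^2$. Identify the possible values of its $t$th digit with the pairs in $V_{2t-1}\times V_{2t}$. Let $\psi$ be the 1-periodic function equal to $\min\{1,\kappa^2v,\kappa^2(1-v)\}$ for $v\in[0,1]$.

Define a symmetric matrix $\Gamma(u)$ with unit diagonal as follows.

- For $0\le t\le\kappa$, all entries between $V_{2t}$ and $V_{2t+1}$ equal $\lambda$.
- For $1\le t\le\kappa$, the entry of a pair in $V_{2t-1}\times V_{2t}$ equals $\lambda s^{-2\gamma t}\psi(s^{2t}u)$ if that pair is the $t$th digit of $u$.
- All other off-diagonal entries are zero.

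Each entry is $\gamma$-Hölder with constant $\lambda\kappa^2$. Hence $\Gamma$ is $\gamma$-Hölder with constant $p\lambda\kappa^2\le1$, and $\|\Gamma(u)-I\|\le1/p$.

Let $u$ be uniform, and let $x$ be $\Gamma(u)^{1/2}$ times an independent vector of independent random signs. Its coordinates are bounded by 2. Obtain $z$ from $x$ by replacing $(x_\circ,x_{\rm in})$ with $z_\pm=x_\circ\pm\tau x_{\rm in}$. Let $x_*$ be a further independent random sign, which is a covariate but not a candidate regressor.

The first $\kappa$ digits divide $[0,1]$ into $K$ cells, indexed by $q$. Let $\phi_q(u)$ equal $\prod_{t\le\kappa}\psi(s^{2t}u)$ on cell $q$, and zero elsewhere. For $\sigma\in\{-1,1\}^K$, define

$$\mu=x_\circ+v+\sqrt{K/(\kappa n)}\,x_*,\qquad v=\sum_q\sigma_qv_q,\qquad v_q=\sqrt{K/n}\,x_{\rm out}\phi_q(u).$$

With independent standard normal errors and $\hat\pi_i=\pi_i$, these are VCPLMs satisfying Conditions (C.1)–(C.4). Until the last paragraph of the proof, $\sigma$ is uniformly random.

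*Step 2: every estimator has loss at least of order $K$.* This is Assouad's argument [20]. The vectors $v_q$ have disjoint supports, and $\sum_q\int\phi_q^2\ge1-2/\kappa$. So, with probability tending to one, $\max_q\|v_q\|^2\le8$ and $\sum_q\|v_q\|^2\ge K/2$. Condition on such covariates.

Since $\mu-v$ is known, the sign $\tilde\sigma_q$ of $v_q'(\tilde\mu-\mu+v)$ is a statistic, and

$$\|\tilde\mu-\mu\|^2\ge\sum_q\|v_q\|^21\{\tilde\sigma_q\ne\sigma_q\}.$$

Given the data, the $\sigma_q$ are independent. Let $\beta_q$ be the posterior probability of the less likely sign. The last sum has conditional mean at least $\sum_q\|v_q\|^2\beta_q$ and conditional variance at most $64K$. The $\beta_q$ are themselves independent, with means $P\{N(0,1)>\|v_q\|\}\ge c$. Two applications of Chebyshev's inequality give

$$P(\|\tilde\mu-\mu\|^2\ge cK)\to1. \tag{A15}$$

*Step 3: two fits isolate one cell.* The digits of cell $q$ select one coordinate $x_{(j)}$ from each layer $V_j$, for $1\le j\le\ell:=2\kappa+1$, with $x_{(\ell)}=x_{\rm out}$.

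The entry of $\Gamma$ joining $x_{(j-1)}$ to $x_{(j)}$, where $x_{(0)}=x_{\rm in}$, has the form $\theta_j\psi_j(u)$. For odd $j$, $\theta_j=\lambda$ and $\psi_j=1$. For even $j$, $\theta_j=\lambda s^{-\gamma j}$. The $\psi_j$ take values in $[0,1]$, are $\kappa^2K$-Lipschitz, and have product $\phi_q$. Moreover,

$$\Theta:=\theta_1\cdots\theta_\ell\ge p^{-\gamma\kappa^2-7\kappa}\ge\tau^{1-\eta}, \tag{A16}$$

since $p^{-\gamma\kappa^2}\ge\tau^{(1-\eta)^2}$ and $p^{\kappa}=n^{o(1)}$.

Let $W_1$ be the space of functions $\sum_{j=1}^{\ell}x_{(j)}\alpha_j(u)$ with spline coefficients, and let $W_0$ be its subspace with $\alpha_\ell=0$. Let $\mathsf P_1,\mathsf P_0$ be the population projections onto them, and put $f_q=(\mathsf P_1-\mathsf P_0)x_{\rm in}$. We claim that

$$\|f_q/\Theta-x_{\rm out}\phi_q\|_2\le C\kappa\lambda K^{-1/2}. \tag{A17}$$

Write the coefficients of $\mathsf P_1x_{\rm in}$ as $\alpha_j=\theta_1\cdots\theta_j\,a_j$. Let $\mathsf S$ be the coordinatewise $L^2[0,1]$ projection onto the splines. The normal equations become
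$$\mathsf S(\mathsf Ta)=(1,0,\dots,0)'.$$
Here $\mathsf T(u)$ is tridiagonal, with unit diagonal, $\mathsf T_{j,j-1}=\psi_j$ and $\mathsf T_{j-1,j}=\theta_j^2\psi_j$.

Consider the matrix $\mathsf T(u)$ and the operator $\mathsf S\mathsf T$ on spline vectors. Each is the sum of the identity, a contraction whose $\ell$th power is zero, and a term of norm at most $\lambda^2$. Their inverses thus have norm at most $2\ell$.

It follows that $a^\circ(u)=\mathsf T(u)^{-1}(1,0,\dots,0)'$ is $C\kappa^4K$-Lipschitz. From $\mathsf S\mathsf T(a-\mathsf Sa^\circ)=\mathsf S\mathsf T(a^\circ-\mathsf Sa^\circ)$, we obtain

$$\|a-a^\circ\|_2\le C\ell\,\|a^\circ-\mathsf Sa^\circ\|_2\le C\kappa^6K/J\le K^{-1}.$$

By Cramer's rule, $a^\circ_\ell=\phi_q/\det\mathsf T$. The matrix $\mathsf T$ is similar to a tridiagonal principal submatrix of $\Gamma$, so $\det\mathsf T=1+O(\kappa\lambda)$. Since $\|\phi_q\|_2\le K^{-1/2}\le\lambda$, we get $\|a_\ell-\phi_q\|_2\le C\kappa\lambda K^{-1/2}$.

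Finally, $f_q/\Theta=(I-\mathsf P_0)(x_{\rm out}a_\ell)$. Among the coordinates in $W_0$, only $x_{(\ell-1)}$ is conditionally correlated with $x_{\rm out}$, so $\|\mathsf P_0(x_{\rm out}a_\ell)\|_2\le2\lambda\|a_\ell\|_2$. This proves (A17).

*Step 4: an average with small risk.* For each cell $q$, take two structures. One has varying part $W_0$ and linear covariate $z_{\sigma_q}$. The other has varying part $W_1$ and linear covariate $z_{-\sigma_q}$. Give each of these $2K$ structures the weight $w_0=\sqrt{K/n}/(\tau\Theta)$.

By (A16), $w_0\le\sqrt{K/J}\,\tau^\eta$. Their total weight $\omega$ therefore satisfies

$$\omega\sqrt{l\log n}\le2K^{3/2}\sqrt{p\log n}\;\tau^\eta\to0. \tag{A18}$$

Give the remaining weight to the linear model in $z_+$ and $z_-$. Its hat matrix $P_\circ$ has rank two and reproduces $x_\circ$.

The function $x_\circ$ is orthogonal to $W_1$ and to $x_{\rm in}$. Put $g_i=(I-\mathsf P_i)x_{\rm in}$ for $i=0,1$. The population projection of $x_\circ$ onto $W_i+\operatorname{span}(z_\pm)$ is then

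$$\frac{x_\circ\pm\tau g_i}{1+\tau^2\|g_i\|_2^2},$$

which is within $C\tau^2=C\sqrt{J/n}$ of $x_\circ\pm\tau g_i$ in $\|\cdot\|_2$.

By Lemma A1, sample and population inner products on the largest model agree up to a relative error $C\sqrt{l\log n/n}$. So the sample fit is within $C\sqrt{l\log n}$ of $x_\circ\pm\tau g_i$ in Euclidean norm, uniformly over these structures. Since $g_0-g_1=f_q$, (A18) gives

$$\Big\|P(w)x_\circ-x_\circ-\sqrt{K/n}\sum_q\sigma_qf_q/\Theta\Big\|=o_p(1).$$

The signs are independent, so (A17) implies

$$E\Big\|\sqrt{K/n}\sum_q\sigma_qf_q/\Theta-v\Big\|^2\le CK\kappa^2\lambda^2=o(K/\kappa).$$

Given the covariates, $\|P_\circ v\|^2$ has mean at most $2\max_q\|v_q\|^2$. With $\|v\|\le2\sqrt K$ and (A18), this gives $\|P(w)v\|=O_p(1)$. Also $\|P(w)\|_F\le\sqrt2+\omega\sqrt l=O(1)$. The $x_*$ term adds at most $\sqrt{K/\kappa}$ to the norm of the bias. Hence $R(w)$, and therefore $L(w)$, is $O_p(K/\kappa)$.

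*Step 5: conclusion.* We have $(I-\Pi)x_\circ=0$, $x_*'(I-\Pi)v=O_p(\sqrt K)$ and $x_*'(I-\Pi)x_*=n-O_p(l)$. Thus
$$\xi\ge\|(I-\Pi)\mu\|^2\ge\{x_*'(I-\Pi)\mu\}^2/n=\{1+o_p(1)\}K/\kappa.$$

With probability tending to one, we now have all of
$$K/(2\kappa)\le\xi\le K,\qquad\min_wL(w)\le K/\sqrt\kappa,\qquad\|\tilde\mu-\mu\|^2\ge cK.$$
This holds on average over $\sigma$, so it holds along some deterministic sequence $\sigma=\sigma(n)$. That sequence satisfies (12). □

**Proof of Theorem 3.** There is a constant $c>0$ such that finding a cut of at least $1-c$ times the maximum size in a 3-regular graph is NP-hard [21]. Let $N$ be the adjacency matrix of such a graph on $p$ vertices. Write $\operatorname{cut}(S)$ for the number of edges leaving $S$. Its maximum, $\mathrm{mc}$, lies between $3p/4$ and $3p/2$.

Take $n=p^q$ and $J=\lceil n^{1/3}\rceil$. The fixed integer $q\ge\max(7,1/a)$ is chosen so large that Condition (C.4) holds. Let $u_i$ be uniform, and let $x_i$ be an independent vector of independent random signs. Put $z_i=(I+\varepsilon N)x_i$, where $\varepsilon>0$ is a small absolute constant.

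Let $\mathbf X$ have rows $n^{-1/2}\{x_i\otimes\Omega^{-1/2}B(u_i)\}'$, and identify coefficient vectors with $p\times J$ matrices. Let $\iota\in\mathbb R^J$ be the unit coefficient vector of the constant function 1 in this basis. Choose $\theta$ with
$$\theta\theta'=J(I+N/3),\qquad\theta\iota=0.$$
Take $\mu=\mathbf X\theta$, independent standard normal errors and no missing responses. Then $|\mu_i|\le CpJ/\sqrt n$, so Conditions (C.1)–(C.3) hold. Polynomially many digits of these data can be sampled in polynomial time, with negligible error.

Put $\mathbf O=\mathbf X(\mathbf X'\mathbf X)^{-1/2}$. By Lemma A1, $\|\mathbf O-\mathbf X\|=o_p(1)$. The matrix $g=\mathbf O'\epsilon$ has independent standard normal entries. As $p/J\to0$,
$$\|gg'/J-I\|+\|g\theta'/J\|=o_p(1),\qquad\|g\iota\|=O_p(\sqrt p).$$

The orthogonal projection onto the coefficient space of $(S,S_0)$ is
$$Y\mapsto Q_SY+(Q_{S\cup S_0}-Q_S)Y\iota\iota'.$$
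Conjugated by $\mathbf O$, it is within $o_p(1)$ of $P_m$ in operator norm, uniformly in $m$. With $\bar Q=\sum_mw_mQ_S$, we obtain, uniformly in $w$,
$$\sqrt{L(w)}=\|(\bar Q-I)\theta+\bar Qg\|_F+o_p(\sqrt{pJ}).$$
Squaring and using $\operatorname{tr}N=0$ gives

$$\frac{L(w)}J=\frac p2-\frac13\operatorname{tr}(\bar QN)+\operatorname{tr}\{(\bar Q-I/2)^2(2I+N/3)\}+o_p(p). \tag{A19}$$

Let $I_S$ be the coordinate projection onto $S$. Since $\|N\|=3$, we have, uniformly in $S$ and in operator norm,
$$Q_S=I_S+\varepsilon(NI_S+I_SN-2I_SNI_S)+O(\varepsilon^2).$$
Therefore $\operatorname{tr}(Q_SN)=2\varepsilon\operatorname{cut}(S)+O(\varepsilon^2p)$.

The last trace in (A19) is nonnegative. It is $O(\varepsilon^2p)$ when $w$ gives equal weight to the two sides of a maximum cut. Thus, with probability tending to one,

$$\frac{L(w)}J\ge\frac p2-\frac{2\varepsilon}3\sum_mw_m\operatorname{cut}(S)-C\varepsilon^2p\quad\text{for all }w,$$
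$$\min_w\frac{L(w)}J\le\frac p2-\frac{2\varepsilon}3\,\mathrm{mc}+C\varepsilon^2p.$$

For small $\varepsilon$, the first bound is at least $p/4$. Since $R(w)$ is the conditional mean of $L(w)$, we get $\xi\ge pJ/5$ with probability tending to one. Hence $\xi/\rho_n\to\infty$, and (13) applies along every sequence of graphs.

Take $c_*=\varepsilon^2$. The two bounds and (13) show that, with probability tending to one, some structure listed by the algorithm has
$$\operatorname{cut}(S)\ge\mathrm{mc}-C\varepsilon p\ge(1-2C\varepsilon)\,\mathrm{mc}.$$
For $\varepsilon$ small enough, checking the listed structures solves the NP-hard problem in randomized polynomial time. □
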